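# Exact Optimization of Weakly Interdependent Combinatorial Dynamical Systems with Random Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the choice of $m$ binary variables that enter a dynamical system, when the payoff contains a random linear term that is observed before the decision is made. Let $\phi$ bound the conditional density of each random coefficient, and let $\eta$ bound the total influence of the other variables on the marginal payoff of any one variable. For any fixed $\phi\eta<1$, we find the exact unconstrained optimum, with high probability, from polynomially many simulations. The payoff need not be concave, submodular, quadratic or sparse. The same holds under an $l_0$-norm constraint if the random term is a well-conditioned Gaussian, the marginal payoffs are bounded on the scale of the noise, and the fraction of ON variables is bounded away from $0$ and $1$. The constant $1$ cannot be improved unless NP = RP. Above it, even an additive error of a small constant times $m$ is out of reach, already for the ON/OFF control of interdependent refrigerators with Gaussian initial temperatures.

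## I. Introduction

Large infrastructures are operated through many ON/OFF decisions, and their physics ties these decisions together. Opening the valve of one supermarket refrigerator, for instance, cools its neighbors and changes the value of opening theirs. Yang, Burden, Rajagopal, Sastry and Tomlin [1] formalized such problems as the optimization of a *combinatorial dynamical system*, a differential equation whose vector field depends on $m$ time-invariant binary variables. They linearize the payoff with one adjoint computation and, under a concavity condition, bound the suboptimality of the result a posteriori. In their refrigeration experiments the solutions were markedly better than these bounds. A basic question lies behind that work: how interdependent can a large system be before its optimization becomes intractable?

Worst-case analysis cannot answer this question, because multiplying a hard payoff by a small constant makes all its interactions weak. We therefore measure interdependence against the heterogeneity of the devices. As in smoothed analysis [2], the system is arbitrary, but the marginal payoff of each device contains a random term, such as a private price or the effect of its initial temperature. If these terms have conditional densities at most $\phi$ and each device has total interaction at most $\eta$, we call $\kappa=\phi\eta$ the *interdependence number*.

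The first contribution is a structural result. When $\kappa<1$, the number of optimal decisions that can change when one decision is forced has all its moments bounded by those of a subcritical branching process (Theorem 1). Optimal solutions of neighboring problems therefore differ in $O(\log m)$ variables, with high probability.

This alone gives only an $m^{O(\log m)}$ algorithm. The second and main contribution is a search that finds those variables in polynomial time, although all pairs of variables may interact and the payoff is available only through simulation. For every fixed $\kappa<1$, it yields the exact unconstrained optimum with high probability (Theorem 2). It also yields the exact optimum under the $l_0$-norm constraint of [1], for well-conditioned Gaussian noise, bounded marginal payoffs, and budgets between fixed positive fractions of ON and OFF variables (Theorem 3).

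The third contribution shows that the threshold is sharp within the refrigeration model of [1] (Theorem 4). That payoff is concave and submodular on both sides of the threshold, so neither property determines tractability.

The closest earlier work is that of Gamarnik, Goldberg and Weber [3]. For pairwise payoffs with random rewards on graphs of bounded degree, they derive approximation schemes from decay of correlations, under conditions that deteriorate superlinearly with the degree. Helmuth et al. [4] approximate partition functions under strong independent random fields on bounded-degree and sparse random graphs. Both methods expand a computation tree of logarithmic depth, whose size is superpolynomial on dense graphs. This matters here because the payoff of a connected dynamical network generally couples all pairs of devices, and nonlinear dynamics create interactions of every order. A change of difficulty with the field strength was discussed heuristically in [5]. For linear objectives, exact optimization with random data is well understood [6], [7]. Our treatment of the constraint follows the strategy of [7], which bounds a duality gap and enumerates the solutions within it.

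Several other ideas are borrowed. The condition $\kappa<1$ is an analogue of Dobrushin's condition [8]. The proof of Theorem 1 combines a continuous version of the cavity recursion of [3] with a tree-graph inequality in the style of [9]; branching descriptions of avalanches are familiar from mean-field physics [10]. The analysis of the search uses the strong components of Benczúr and Karger [11] and the ordering of Nagamochi and Ibaraki [12]. The hardness proof uses two-phase gadgets, as in [13], [14].

Section II states the model, and Section III bounds the sensitivity of the optimum. Section IV presents the algorithms. Section V applies them to direct load control and gives the lower bound. The longer proofs are in the appendices.

## II. Problem Setting

Let $\Omega:=\{1,\dots,m\}$ with $m\ge2$. For $\alpha\in\{0,1\}^m$, let $x^\alpha$ solve
$$\dot x(t)=f(x(t),\alpha),\qquad x(0)=\mathbf x .$$
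We maximize
$$J(\alpha):=F(\alpha)+c^\top\alpha,\qquad F(\alpha):=\int_0^T r(x^\alpha(t),\alpha)\,dt+q(x^\alpha(T)),\tag{1}$$
either over $\{0,1\}^m$ or subject to
$$\underline K\le\|\alpha\|_0\le\overline K.\tag{2}$$
The function $F$ is deterministic. The vector $c$ is random and is drawn before the optimization, and probabilities refer to $c$. An arithmetic operation or an evaluation of $J$ counts as one *operation*. Remark 1 treats inexact simulation.

### A. Interdependence and Heterogeneity

Let $\Delta_iF(\alpha)$ be the value of $F$ with $\alpha_i=1$ minus its value with $\alpha_i=0$.

**Assumption 1.** A symmetric nonnegative matrix $W$ is given, with zero diagonal and row sums at most $\eta$, such that $|\Delta_i\Delta_jF(\alpha)|\le W_{ij}$ for all $\alpha$ and all $i\ne j$.

**Assumption 2.** Conditionally on the other entries of $c$, each $c_i$ has a density bounded by a given constant $\phi$.

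We set $\kappa:=\phi\eta$. The entries of $c$ may be dependent. Write $c_{-S}$ for the entries outside $S\subseteq\Omega$. Applying Assumption 2 one coordinate at a time gives, for measurable $g\ge0$,
$$\mathbb E\,g(c)\le\phi^{|S|}\,\mathbb E\int_{\mathbb R^S}g(y,c_{-S})\,dy.\tag{3}$$
In particular, the values of $J$ are almost surely distinct.

Given a base point $\bar\alpha$, let $\bar\alpha\oplus S$ be obtained by flipping the entries in $S$. The *cost* of $S$ is
$$u(S):=J(\bar\alpha)-J(\bar\alpha\oplus S).$$
Put $W(S,S'):=\sum_{i\in S,\,j\in S'}W_{ij}$. Telescoping over $S$ and $S'$ shows that, for disjoint sets,
$$|u(S\cup S')-u(S)-u(S')|\le W(S,S').\tag{4}$$

### B. Nonlinear Networks

Assumption 1 holds for general nonlinear networks with $\eta$ independent of $m$. Let device $k$ have a vector state $x_k$, and consider
$$\dot x_k=g_k(x_k,\alpha_k)+\sum_{l\ne k}a_{kl}\,g_{kl}(x_k,x_l),\qquad r=\sum_k r_k(x_k,\alpha_k),\qquad q=\sum_k q_k(x_k).\tag{5}$$
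Here $\mathbf a=(a_{kl})$ is symmetric and nonnegative, with zero diagonal and row sums at most $a$.

**Proposition 1.** Suppose that the functions in (5) are $C^2$ in the states. Suppose that their first and second partial derivatives, and the differences $g_k(\cdot,1)-g_k(\cdot,0)$, are bounded in norm by $\Lambda\ge1$. Then Assumption 1 holds with
$$W_{ij}=CT^2\big[e^{3\Lambda T\mathbf a}\big]_{ij}\quad(i\ne j),\qquad \eta=CT^2\big(e^{3\Lambda aT}-1\big),$$
where $C$ depends only on upper bounds for $\Lambda$, $a$ and $T$.

The proof is in Appendix A. If the payoff rates $c_i/T$ have bounded conditional densities, then $\kappa=O(aT^2)$. A sufficiently weak coupling or short horizon thus gives $\kappa<1$ for every size and topology of the network.

## III. Sensitivity of the Optimal Solution

In this section, $F$ and $J$ are extended multilinearly to $[0,1]^m$. The extension is used only in the analysis. It satisfies
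$$|\partial_iF(\beta)-\partial_iF(\beta')|\le\sum_jW_{ij}|\beta_j-\beta'_j|.\tag{6}$$

**Definition 1.** Fix $h\ge0$ and $P\subseteq\Omega$. A vector $\beta\in[0,1]^m$ that is binary outside $P$ is a *response* to $P$ if, for some $\xi\in[-h,h]^m$, it maximizes $J(\cdot)+\xi^\top(\cdot)$ among the vectors that agree with it on $P$ and are binary elsewhere. The *avalanche* $D_h(P)$ is the set of coordinates on which some two responses to $P$ differ.

The set $D_h(P)$ contains $P$ and depends only on $c_{-P}$. It increases with $P$, since a response to $P$ is a response to every superset of $P$.

**Theorem 1 (Avalanche Size).** Suppose that Assumptions 1 and 2 hold with $0<\kappa<1$. Let $N$ be the total population of a Galton–Watson process with Poisson$(\kappa)$ offspring and $|P|+\mathrm{Poisson}(2\phi hm)$ ancestors. Then $\mathbb E|D_h(P)|^k\le\mathbb EN^k$ for all integers $k\ge0$. If $\kappa\ge1/2$, then
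$$\mathbb P\big(|D_h(P)|>L\big)\le2^{|P|}\exp\!\big(2\phi hm-(1-\kappa)^2L/2\big).\tag{7}$$

*Proof.* We drop the subscript $h$. For $Q$ disjoint from $P$ and $s\in[0,1]^Q$, let $D(P\mid Q,s)$ be the set of coordinates on which two responses to $P\cup Q$ with $\beta_Q=s$ differ. All events below are semialgebraic and hence measurable.

*Step 1: one coordinate.* Fix $i\notin P\cup Q$. For $\omega=(\beta_P,\xi)$ and $t\in[0,1]$, let
$$V_\omega(t):=\max\big[J(\beta)+\xi^\top\beta-(c_i+\xi_i)t\big],$$
where $\beta_P$ is prescribed by $\omega$, $\beta_Q=s$, $\beta_i=t$, and the other entries are binary. Let $\beta^{\omega,t}$ be a maximizer. The function $V_\omega$ is a maximum of finitely many affine functions and does not depend on $c_i$. Therefore
$$H(\omega):=V_\omega(1)-V_\omega(0)=\int_0^1\partial_iF(\beta^{\omega,t})\,dt .$$
Writing $Q':=Q\cup\{i\}$, we obtain from (6)
$$\sup_\omega H-\inf_\omega H\le\sum_{j\notin Q'}W_{ij}\int_0^1\mathbf 1\{j\in D(P\mid Q',(s,t))\}\,dt.\tag{8}$$
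If $i\in D(P\mid Q,s)$, then $\beta_i=1$ is optimal for some $\omega$ and $\beta_i=0$ is optimal for some $\omega'$. Hence
$$c_i\in[-h-\sup H,\ h-\inf H],\tag{9}$$
and this interval does not depend on $c_i$.

*Step 2: moments.* Let $M_k(p):=\max_{|P|\le p}\mathbb E|D(P)|^k$, with $M_0\equiv1$. Fix $k\ge1$ and $|P|\le p$, and define
$$\Upsilon(i,Q,s):=\mathbb E\big[\mathbf 1\{i\in D(P\mid Q,s)\}\,|D(P\cup Q)|^{k-1}\big].$$
If $i\in P$, this is at most $M_{k-1}(p+|Q|)$. If $i\notin P\cup Q$, we bound $|D(P\cup Q)|$ by $|D(P\cup Q')|$, which does not depend on $c_i$. Integrating over $c_i$ and using (8) and (9) gives
$$\Upsilon(i,Q,s)\le2\phi h\,M_{k-1}(p+|Q|+1)+\phi\sum_{j\notin Q'}W_{ij}\int_0^1\Upsilon(j,Q',(s,t))\,dt.$$
We iterate this inequality from $Q=\emptyset$ and sum over $i$. The iteration ends because $Q$ grows at each step. The columns of $(\phi W)^\ell$ sum to at most $\kappa^\ell$, so with $\mu:=2\phi hm$,
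$$M_k(p)\le\sum_{\ell\ge0}\kappa^\ell\big[p\,M_{k-1}(p+\ell)+\mu\,M_{k-1}(p+\ell+1)\big].\tag{10}$$

*Step 3: comparison.* The population descending from one ancestor has the Borel law $e^{-\kappa n}(\kappa n)^{n-1}/n!$. Its moment generating function $\Psi(\lambda)$ satisfies $\Psi=e^{\lambda+\kappa(\Psi-1)}$. It is finite up to $\lambda_*:=\kappa-1-\ln\kappa$, where it equals $1/\kappa$.

For $p+\mathrm{Poisson}(\mu)$ ancestors, the generating function is $\Psi_p:=\Psi^pe^{\mu(\Psi-1)}$. Since $\Psi'=\Psi/(1-\kappa\Psi)$,
$$\Psi_p'=\sum_{\ell\ge0}\kappa^\ell\big[p\,\Psi_{p+\ell}+\mu\,\Psi_{p+\ell+1}\big]\qquad(0\le\lambda<\lambda_*).$$
Comparing Taylor coefficients shows that the moments of the branching process satisfy (10) with equality. The first claim follows by induction on $k$.

It follows that $\mathbb Ee^{\lambda_*|D(P)|}\le\kappa^{-|P|}e^{\mu(1-\kappa)/\kappa}$. Markov's inequality and $\lambda_*\ge(1-\kappa)^2/2$ give (7). ∎

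## IV. Algorithms

Throughout this section, Assumptions 1 and 2 hold with $\kappa<1$. We add $(1-\kappa)/(2\phi m)$ to every off-diagonal entry of $W$ and replace $\kappa$ by $(1+\kappa)/2$. We may then assume that
$$\kappa\ge\tfrac12,\qquad W_{ij}\ge w_0:=\frac{1-\kappa}{\phi m}\quad(i\ne j).\tag{11}$$
Let $\alpha^{(v)}$ maximize $J$ among the vectors supported on $\{1,\dots,v\}$, with $\alpha^{(0)}=0$.

### A. Searching for an Avalanche

Fix $v\in\Omega$ and one of the two base points $\bar\alpha=\alpha^{(v-1)}$ or $\bar\alpha=\alpha^{(v)}$. In both cases $u(S)\ge0$ for all $S\subseteq\{1,\dots,v-1\}$.

For nonempty $X\subseteq\{1,\dots,v\}$, put $X^-:=X\setminus\{\max X\}$. For $j\in X^-$, define
$$\hat u_j(X):=\min\{u(S):S\subseteq X,\ \max S=j\}\ \ge0,$$
$$p_j(X):=\min\Big\{\sum_{\{i,i'\}\subseteq X}W_{ii'}(z_i-z_{i'})^2:\ z\in\mathbb R^X,\ z_j=1,\ z_i=0\text{ for }i>j\Big\}\ \ge w_0 .$$
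The $p_j(X)$ are the pivots of Gaussian elimination on the Laplacian of $W|_X$ with its last row and column deleted. By the matrix-tree theorem,
$$\prod_{j\in X^-}p_j(X)=\tau(X),\tag{12}$$
where $\tau(X)$ is the sum, over the spanning trees on $X$, of the products of their edge weights. The *score* of $X$ is
$$\Pi(X):=\prod_{j\in X^-}\Big(1+\frac{\hat u_j(X)}{p_j(X)}\Big).$$
A small score means that the parts of $X$ are cheap to flip, relative to the interactions that hold $X$ together. The score can be computed with $2^{O(|X|)}$ operations.

> **Algorithm 1:** Search$(\bar\alpha,v,L)$
>
> **Initialization:** $\mathcal L\leftarrow\{\{1\},\dots,\{v\}\}$.
>
> **Merging:** While some pair of disjoint sets $X_1,X_2\in\mathcal L$ has not been examined, examine it: add $X=X_1\cup X_2$ to $\mathcal L$ if $|X|\le L$ and $\Pi(X)\le60^L$.
>
> **Output:** $\mathcal L\cup\{\emptyset\}$.

The next two lemmas show that the list contains the sets we need and that it is short.

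**Lemma 1.** The output of Algorithm 1 contains every $D\subseteq\{1,\dots,v\}$ such that $|D|\le L$ and
$$u(D)\le u(S)+w_0L^2\qquad\text{for all }S\subseteq D.\tag{13}$$

The proof, in Appendix B, assembles $D$ from singletons so that every intermediate set has a small score.

**Lemma 2.** For $R\ge1$, the expected number of nonempty sets $X\subseteq\{1,\dots,v\}$ with $|X|\le L$ and $\Pi(X)\le R$ is at most $mR^28^L$.

*Proof.* Fix $X$ and let $S:=X^-$. For $\pi\in\{0,1\}^S$, let $\alpha^\pi$ solve the problem that defines $\bar\alpha$, with the added condition $\alpha_S=\pi$. This vector depends only on $c_{-S}$, and $\bar\alpha$ is one of the $2^{|S|}$ vectors $\alpha^\pi$.

Let $\hat u_j^\pi$ denote $\hat u_j(X)$ computed at the base point $\alpha^\pi$. Then
$$\mathbf 1\{\Pi(X)\le R\}\le R^2\sum_\pi\prod_{j\in S}\frac{\mathbf 1\{\hat u_j^\pi\ge0\}}{(1+\hat u_j^\pi/p_j(X))^2}.$$
For fixed $c_{-S}$, the quantity $\hat u^\pi_j$ is $\pm c_j$ plus a function of the $c_i$ with $i\in S$ and $i<j$. We apply (3) and integrate in decreasing order of $j$. The $j$th integral equals $p_j(X)$, so (12) gives
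$$\mathbb P(\Pi(X)\le R)\le R^2(2\phi)^{|X|-1}\tau(X).$$

There are at most $4^n$ rooted plane trees with $n$ edges. For each of them, summing the product of the edge weights over all labelings by $\Omega$ gives at most $m\eta^n$. Hence $\sum_{|X|=n+1}\tau(X)\le m(4\eta)^n$. The expectation is therefore at most $mR^2\sum_{n<L}(8\kappa)^n\le mR^28^L$. ∎

Since $8\cdot60^2<2^{15}$, the list exceeds $m2^{15L}/\delta'$ sets with probability at most $\delta'$. We run Algorithm 1 *with tolerance* $\delta'$ by aborting it at that size. It then takes $(m2^L/\delta')^{O(1)}$ operations.

### B. Unconstrained Problems

**Theorem 2 (Exact Optimization).** Suppose that Assumptions 1 and 2 hold with $\kappa<1$. For every $\delta\in(0,1)$, a deterministic algorithm using $(m/\delta)^{C/(1-\kappa)^2}$ operations returns the maximizer of $J$ over $\{0,1\}^m$ with probability at least $1-\delta$. Here $C$ is an absolute constant.

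*Proof.* After the normalization (11), set $L:=\lceil2(1-\kappa)^{-2}\ln(4m/\delta)\rceil$ and start from $\bar\alpha=0$. For $v=1,\dots,m$, run Search$(\bar\alpha,v,L)$ with tolerance $\delta/(2m)$. Then replace $\bar\alpha$ by $\bar\alpha\oplus X$, where $X$ has the least cost in the output. This takes the stated number of operations.

Let $D_v$ be the set on which $\alpha^{(v-1)}$ and $\alpha^{(v)}$ differ. In the problem restricted to the first $v$ variables, both vectors are responses to $\{v\}$ with $h=0$. By (7), $|D_v|>L$ has probability at most $\delta/(2m)$. Thus, with probability at least $1-\delta$, every $D_v$ has size at most $L$ and no search started at $\alpha^{(v-1)}$ is aborted.

On this event, suppose that stage $v$ starts at $\alpha^{(v-1)}$. The set $D_v$ minimizes the cost among all subsets of $\{1,\dots,v\}$, so it satisfies (13). By Lemma 1, the stage ends at $\alpha^{(v)}$. By induction, the output is $\alpha^{(m)}$. ∎

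### C. $l_0$-Norm Constraints

The constraint (2) is an interaction of unbounded strength among all variables, and Theorem 1 does not apply to it. A Lagrange multiplier removes the constraint but in general reaches only some budgets. We reach the others under a more specific noise model.

**Assumption 3.** The vector $c$ is Gaussian with mean zero and covariance $\Sigma$. For some $\sigma>0$ and $\Gamma\ge1$, we have $\sigma^2I\preceq\Sigma\preceq\Gamma^2\sigma^2I$ and $|\Delta_iF(\alpha)|\le\Gamma\sigma$ for all $i$ and $\alpha$.

Assumption 2 then holds with $\phi=1/(\sqrt{2\pi}\,\sigma)$, and we use this value to define $\kappa$.

**Theorem 3 (Exact Constrained Optimization).** Fix $\kappa<1$, $\Gamma\ge1$ and $\varrho\in(0,1/2]$, and suppose that Assumptions 1 and 3 hold with these parameters. There is a deterministic algorithm using $m^{C(\kappa,\Gamma,\varrho)}$ operations that, with probability at least $1-1/m$, returns for every integer $K\in[\varrho m,(1-\varrho)m]$ the maximizer of $J$ subject to $\|\alpha\|_0=K$. In particular, it solves (1)–(2) when $\underline K$ and $\overline K$ lie in this range.

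We rescale so that $\sigma=1$. Let $\alpha^\nu$ maximize $J_\nu(\alpha):=J(\alpha)+\nu\|\alpha\|_0$, and put $\nu_0:=\lceil6\Gamma/\varrho\rceil$. The function $J_\nu$ has the same matrix $W$ as $J$. The next lemma, proved in Appendix C, shows that the number of ON variables can be adjusted at very small cost.

**Lemma 3.** Under the hypotheses of Theorem 3, there is a constant $C_2=C_2(\Gamma,\varrho)$ with the following property. Fix $C_1>0$, and let $\ell:=\lceil C_1\ln m\rceil$ and $h:=C_2\ell/m$. For large $m$ and each $|\nu|\le\nu_0$, the following holds with probability at least $1-2^{1-\ell}$. If $\|c\|_2\le2\Gamma\sqrt m$ and $\alpha^\nu$ has at least $\varrho m$ zeros, then for every $k\le\ell$ some set $S$ of $k$ zeros has cost $u(S)\le2hk$. Here costs refer to $J_\nu$ and the base point $\alpha^\nu$.

*Proof of Theorem 3.* For bounded $m$ we enumerate, so assume that $m$ is large. Consider the grid of spacing $1/m$ in $[-\nu_0,\nu_0]$, which has $O(m)$ points. We choose two constants using (7) with $P=\emptyset$.

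- Choose $C_1$ so that $2^{1-\ell}\le m^{-3}$ and so that the solutions at two given adjacent grid points differ in at most $\ell$ entries, except with probability $m^{-3}$. Both solutions are responses with field radius $1/m$.
- With $h$ as in Lemma 3, choose $L=\lceil C_3\ln m\rceil$ so that $w_0L^2\ge2h\ell$ and so that, at a given grid point, $|D_h(\emptyset)|\le L-2\ell$ except with probability $m^{-3}$.

At each grid point, the algorithm computes $\alpha^\nu$ by Theorem 2 with $\delta=m^{-3}$. It then runs Search$(\alpha^\nu,m,L)$ for $J_\nu$ with tolerance $m^{-3}$. For each $K$, it returns the best vector with $K$ ones among all the vectors $\alpha^\nu\oplus X$ obtained.

We have $\|c\|_2\le2\Gamma\sqrt m$ except with probability $e^{-m/2}$. With probability at least $1-1/m$, this bound holds and none of the exceptional events above occurs at any grid point. Assume this, and fix $K$.

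At most $\varrho m/2$ entries satisfy $|c_i|>4\Gamma/\varrho$. All other variables are OFF at $\nu=-\nu_0$ and ON at $\nu=\nu_0$. Some grid point therefore satisfies
$$K-\ell\le\|\alpha^\nu\|_0\le K.$$
Write the constrained optimum as $\alpha^\nu\oplus D$. By Lemma 3, a vector with $K$ ones can be reached from $\alpha^\nu$ at cost at most $2h\ell$. Hence $u(D)\le2h\ell\le w_0L^2$. All costs are nonnegative, so $D$ satisfies (13).

It remains to bound $|D|$. Let $S_0$ minimize $u(S)-h|S|$. Then $\alpha^\nu\oplus S_0$ is a response to $\emptyset$, with $\xi_j=h(1-2\alpha^\nu_j)$. Since $\alpha^\nu$ is also a response, $S_0\subseteq D_h(\emptyset)$. Thus
$$u(D)-h|D|\ge u(S_0)-h|S_0|\ge-h(L-2\ell),$$
which gives $|D|\le L$. By Lemma 1, the search finds $D$. ∎

**Remark 1.** In Theorems 2 and 3, it suffices to evaluate $J$ within an inverse-polynomial error $\epsilon\le w_0/4$. Each factor of a score then changes by at most a factor of two. With the threshold $120^L$, Algorithm 1 accepts every set of true score at most $60^L$ and none of true score above $240^L$. We raise the abort size according to Lemma 2 with $R=240^L$.

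The final comparisons are correct unless the two best feasible values are within $2\epsilon$. In that case, for some $i$, the best values with $\alpha_i=1$ and with $\alpha_i=0$ are within $2\epsilon$. This confines $c_i$ to an interval of length $4\epsilon$ determined by $c_{-i}$, so the probability is at most $4\epsilon\phi m$ per problem, as in [6].

## V. Application to Direct Load Control: The Computational Threshold

In the refrigeration model of [1], the room temperatures satisfy
$$\dot x_i=-a_{ii}(x_i-\theta_i)-\sum_{j\ne i}a_{ij}(x_i-x_j)-b_i\alpha_i .\tag{14}$$
We take $a_{ij}=a_{ji}\ge0$, $\sum_{j\ne i}a_{ij}\le a$ and $0<\underline b\le b_i\le\bar b$. We write (14) as $\dot x=Ax+\Theta-B\alpha$ with $B=\mathrm{diag}(b_i)$. Up to a factor of two and an additive constant, the payoff used in the experiments of [1] is
$$J(\alpha)=-\int_0^T\|x^\alpha(t)-x^{\rm ref}\|_2^2\,dt.\tag{15}$$
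For units of equal power, the target power range in [1] is a constraint of the form (2).

No artificial noise is added here. The measured initial temperatures are $\mathbf x=\bar{\mathbf x}+\sigma_0\zeta$, where $\zeta$ is a standard Gaussian vector. Define
$$\kappa_{\rm ref}:=\frac{a\,\bar b^2\,T^2}{\sqrt{8\pi}\;\underline b\,\sigma_0}\,e^{\|A\|_2T}.$$

### A. Below the Threshold

**Corollary 1.** If $\kappa_{\rm ref}<1$, then Theorems 2 and 3 apply to (14)–(15) with
$$\kappa=\kappa_{\rm ref},\qquad\Gamma=(\bar b/\underline b)\,e^{\|A\|_2T}\max\{1,d/\sigma_0\}.$$
Here $d$ bounds $\|x^\alpha(t)-x^{\rm ref}\|_\infty$ over all $\alpha$ and $t\le T$ for the initial state $\bar{\mathbf x}$.

*Proof.* Let $G(t):=\int_0^te^{As}ds$, and let $F$ be the payoff for the initial state $\bar{\mathbf x}$. Expand (15) and use $\int_0^TG(t)e^{At}dt=G(T)^2/2$. Up to a term independent of $\alpha$, this gives $J=F+c^\top\alpha$ with $c=\sigma_0BG(T)^2\zeta$.

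The eigenvalues of $G(T)$ lie in $[Te^{-\|A\|_2T/2},\,T]$. The covariance bounds of Assumption 3 therefore hold with $\sigma=\sigma_0\underline b\,T^2e^{-\|A\|_2T}$.

The matrix $A$ generates a Markov chain with killing and with jump rates at most $a$. Hence $e^{As}$ is nonnegative, its row sums are at most $1$, and its off-diagonal row sums are at most $as$. It follows that $|\Delta_iF|\le d\,\bar b\,T^2\le\Gamma\sigma$, and that the off-diagonal row sums of $G(t)^2$ are at most $at^3$. Since
$$\Delta_i\Delta_jF=-2b_ib_j\int_0^T[G(t)^2]_{ij}\,dt,\tag{16}$$
Assumption 1 holds with $\eta=a\bar b^2T^4/2$. Finally, $\eta/(\sqrt{2\pi}\,\sigma)=\kappa_{\rm ref}$. ∎

For identical units and $\|A\|_2T\ll1$, the condition is approximately $(aT)(bT/\sigma_0)<\sqrt{8\pi}$. The first factor measures the heat exchange during one control period. The second compares the cooling during one period with the spread of the initial temperatures.

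### B. Above the Threshold

**Theorem 4 (Hardness).** For every $\kappa_0>1$ there are $\epsilon>0$ and a family of instances of (14)–(15) with $\kappa_{\rm ref}\le\kappa_0$ for which the following holds. Unless NP = RP, no randomized polynomial-time algorithm returns, on every instance and with probability at least $1/2$, a vector $\alpha\in\{0,1\}^m$ with
$$J(\alpha)\ge\max_{\|\beta\|_0=m/2}J(\beta)-\epsilon m .\tag{17}$$
The probability is over the initial temperatures and the algorithm's random choices. The degrees of the networks, the coefficients and $\Gamma$ are bounded in terms of $\kappa_0$.

The proof is in Appendix D. Both the unconstrained optimum and the optimum with $\|\alpha\|_0=m/2$ satisfy (17). Hence the constant $1$ is best possible in Theorems 2 and 3, unless NP = RP. The payoff (15) is a concave quadratic function, and it is submodular by (16), so both properties hold on the hard instances too.

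## VI. Conclusion

For combinatorial dynamical systems with a random linear payoff term, an interdependence number below one permits exact unconstrained optimization in polynomial time, with high probability. Under the additional hypotheses of Theorem 3, the same holds with an $l_0$-norm constraint. Above one, there are refrigeration networks that are hard even to approximate.

The exponents in our running times are large and have not been optimized. The algorithms do not certify optimality on a given instance. Efficient certificates, general linear constraints and the case $\kappa=1$ are left open.

## Appendix A: Proof of Proposition 1

We use the convex combinations of vector fields introduced in [1]. For $\beta\in[0,1]^m$, replace $g_k(\cdot,\alpha_k)$ by $(1-\beta_k)g_k(\cdot,0)+\beta_kg_k(\cdot,1)$, and treat $r_k$ in the same way. The resulting payoff $\hat F$ is $C^2$ and equals $F$ on $\{0,1\}^m$. It therefore suffices to bound $\partial_i\partial_j\hat F$ for $i\ne j$.

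Let $E:=e^{\Lambda T\mathbf a}$ and $y_k^i:=\partial x_k/\partial\beta_i$. Then $y^i(0)=0$ and
$$|\dot y_k^i|\le\Lambda(1+a)|y_k^i|+\Lambda\sum_la_{kl}|y_l^i|+\Lambda\mathbf 1\{k=i\}.$$
Comparison with the corresponding positive linear system gives $|y_k^i(t)|\le CTE_{ki}$.

The second derivative $z:=\partial_i\partial_jx$ has $z(0)=0$ and solves the same linearized equation with a different forcing term. The norms of the blocks of that term sum to at most
$$\Lambda\sum_k|y_k^i||y_k^j|+2\Lambda\big(|y_i^j|+|y_j^i|\big)+\Lambda\sum_{k,l}a_{kl}\big(|y_k^i|+|y_l^i|\big)\big(|y_k^j|+|y_l^j|\big).$$
This is at most $C[T^2E^2+TE+T^2E\mathbf aE]_{ij}$. Since $I\le E$ and $\Lambda T\mathbf a\le E$ entrywise, it is at most $CT[E^3]_{ij}$. Grönwall's inequality gives $\sum_k|z_k(t)|\le CT^2[E^3]_{ij}$.

Differentiating the running and terminal payoffs twice now yields $|\partial_i\partial_j\hat F|\le CT^2[E^3]_{ij}$. The off-diagonal row sums of $E^3$ are at most $e^{3\Lambda aT}-1$. ∎

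## Appendix B: Proof of Lemma 1

We may assume that $n:=|D|-1\ge1$.

*Step 1: components.* For $Y\subseteq D$, let $t(Y)$ be the minimum cut of $W|_Y$, with $t=\infty$ for singletons. For $|Y|\ge2$, the *children* of $Y$ are its maximal subsets $Y'$ with $t(Y')>t(Y)$. The union of two intersecting subsets with this property again has it. The children therefore partition $Y$ into $r_Y\ge2$ parts.

The *components* are $D$ and its descendants. They form a tree whose leaves are the singletons, so $\sum_Y(r_Y-1)=n$.

The total weight between different children of $Y$ is at most $(r_Y-1)\,t(Y)$. Indeed, by maximality, any union of two or more children has a cut of weight at most $t(Y)$. Such a cut splits no child, and $r_Y-1$ successive cuts separate all the children.

For $j\in D^-$, let $Y_j$ be the largest component whose maximum is $j$, and let $s_j$ be the minimum cut of the parent of $Y_j$. Each nonsingleton component $Y$ is this parent for exactly $r_Y-1$ values of $j$. Also $s_j\ge t(D)\ge nw_0$, by (11). Define
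$$\mu_j:=\min\{u(Y)+W(Y,D\setminus Y):\ Y\text{ a component},\ \max Y=j\}\ \ge0.$$

*Step 2: comparison of $\mu_j$ and $s_j$.* Fix $\vartheta\ge t(D)$. The maximal components with $t>\vartheta$ partition $D$. Their maxima are $\max D$ and the indices $j$ with $s_j\le\vartheta$. By Step 1, the total weight $\omega$ between different parts satisfies $\omega\le\sum_{j:s_j\le\vartheta}s_j$.

Let $S_0$ be the part containing $\max D$, and let $S_1,S_2,\dots$ be the other parts. By (4) and (13),
$$\sum_{i\ge1}u(S_i)\le u(D)-u(S_0)+\omega\le w_0L^2+\omega .$$
The cuts $W(S_i,D\setminus S_i)$ sum to at most $2\omega$. Hence
$$\sum_{j:s_j\le\vartheta}\mu_j\le w_0L^2+3\sum_{j:s_j\le\vartheta}s_j .$$
We multiply by $\vartheta^{-2}$ and integrate over $[t(D),\infty)$. This gives $\sum_j\mu_j/s_j\le L^2/n+3n$. By the arithmetic–geometric mean inequality,
$$\prod_{j\in D^-}\Big(1+\frac{\mu_j}{s_j}\Big)\le\Big(4+\frac{L^2}{n^2}\Big)^n\le4^n\Big(1+\frac L{2n}\Big)^{2n}\le(4e)^L.\tag{18}$$

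*Step 3: ordering the children.* Order the children of a component $Y$ as $Y^1,\dots,Y^r$, choosing at each step a remaining child with the largest weight to those already chosen. For $i\ge2$, let $\gamma_i(Y):=W(Y^i,Y^1\cup\dots\cup Y^{i-1})$.

Take the $k$ smallest of these numbers, and let $\gamma$ be the largest of them. Breaking the sequence before each of the corresponding indices produces $k+1$ blocks. Each block has a cut of weight at least $t(Y)$ within $Y$, so the total weight between blocks is at least $k\,t(Y)/2$.

On the other hand, the ordering rule ensures that each child has weight at most $\gamma$ to the blocks preceding its own. The same total is therefore at most $(r-1)\gamma$. Thus $t(Y)/\gamma\le2(r-1)/k$, and
$$\prod_{i=2}^r\max\Big\{1,\frac{t(Y)}{\gamma_i(Y)}\Big\}\le\frac{(2(r-1))^{r-1}}{(r-1)!}\le(2e)^{r-1}.\tag{19}$$

*Step 4: assembling $D$.* We build each component by first building its children and then merging them in the order of Step 3. Let $X=Y^1\cup\dots\cup Y^i$, with $i\ge2$, be any set formed in this way.

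If $j\in X^-$, then $j\ne\max Y$. Every component with maximum $j$ therefore lies in one of $Y^1,\dots,Y^i$. We use such a component in the definition of $\hat u_j(X)$, and its indicator vector in the definition of $p_j(X)$. This gives $p_j(X)+\hat u_j(X)\le\mu_j$. By (12),
$$\Pi(X)\le\prod_{j\in X^-}\frac{\mu_j}{s_j}\cdot\frac{\prod_{j\in X^-}s_j}{\tau(X)}.$$

The first factor is at most $(4e)^L$, by (18). For the second, consider the $|X|-1$ merges that build $X$. Each takes place among the children of some component $Y'$ and has some weight $\gamma_{i'}(Y')$. The product of the corresponding values $t(Y')$ equals $\prod_{j\in X^-}s_j$. Choosing one edge across each merge gives a spanning tree on $X$, and different choices give different trees. Hence $\tau(X)$ is at least the product of the merge weights.

By (19), the second factor is at most $(2e)^n$. Therefore $\Pi(X)\le(8e^2)^L\le60^L$, and Algorithm 1 accepts every merge. ∎

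## Appendix C: Proof of Lemma 3

Recall that $\sigma=1$, so $\phi<1$ and $\eta<3$. Write $\bar\alpha:=\alpha^\nu$ and $u_i:=u(\{i\})$. Call $i$ *cheap* if $\bar\alpha_i=0$ and $u_i\le h$. Define
$$M:=\frac{30\Gamma}{\varrho},\qquad U_0:=\Gamma+M+\nu_0,\qquad U:=U_0+3,\qquad \chi:=\frac{\varrho}{2U_0}\,e^{-UM-U^2/2}.$$
Let $C_2:=4(k_0+1)/\chi$, where the integer $k_0$ is so large that $eC_2(e/k_0)^{k_0}\le1/2$. Put $n_0:=(k_0+1)\ell$, so that $\chi hm=4n_0$. We take $m$ so large that $h\le U_0$ and $2n_0U\le\Gamma\sqrt m$.

*Step 1: there are many cheap indices.* Let $\mathcal E_n$ be the set of vectors $c$ for which:

- the maximizer $\bar\alpha$ is unique and has at least $\varrho m$ zeros;
- at most $n$ indices are cheap;
- $\|c\|_2\le2\Gamma\sqrt m+nU$.

Let $c\in\mathcal E_n$ with $n<2n_0$, and put $y:=\Sigma^{-1}c$. Both $\|c\|_1$ and $\|y\|_1$ are at most $3\Gamma m$. Call $i$ *typical* if $\bar\alpha_i=0$ and
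$$|c_i|+|y_i|+\sum_jW_{ij}|y_j|\le M.$$
The left-hand side sums over $i$ to at most $15\Gamma m$, so at least $\varrho m/2$ indices are typical. Each of them has $0<u_i\le U_0$.

Fix $i$. On the part of $\mathcal E_n$ where $i$ is typical, define the map $c\mapsto c'$ by
$$c'_i=c_i+(1-h/U_0)\,u_i,\qquad c'_j=c_j+(2\bar\alpha_j-1)W_{ij}\quad(j\ne i).$$
Relative to the same base point, the new costs satisfy $u_i'=hu_i/U_0\in(0,h]$. For $S\not\ni i$, we have $u'(S)=u(S)+W(\{i\},S)$. By (4), it follows that $u'(S\cup\{i\})\ge u(S)+u_i'>0$.

Thus $\bar\alpha$ remains the unique maximizer, the index $i$ is cheap, and no other index becomes cheap. Also $\|c'-c\|_2\le U$, so $c'\in\mathcal E_{n+1}$.

For fixed $\bar\alpha$, the map is affine with Jacobian $h/U_0$. It is injective because it preserves $\bar\alpha$. Since $|y^\top(c'-c)|\le UM$, it multiplies the Gaussian density by at least $e^{-UM-U^2/2}$. Hence
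$$\mathbb P(\mathcal E_{n+1},\ i\text{ cheap})\ge\frac h{U_0}\,e^{-UM-U^2/2}\;\mathbb P(\mathcal E_n,\ i\text{ typical}).$$
Summing over $i$ gives
$$(n+1)\,\mathbb P(\mathcal E_{n+1})\ge\chi hm\,\mathbb P(\mathcal E_n)=4n_0\,\mathbb P(\mathcal E_n).$$
Applying this for $n_0\le n<2n_0$ yields $\mathbb P(\mathcal E_{n_0})\le2^{-n_0}\le2^{-\ell}$.

*Step 2: enough cheap indices interact weakly.* If all indices of a set $S$ are cheap, then $\bar\alpha$ is the best vector vanishing on $S$. That vector depends only on $c_{-S}$, and it confines each $c_i$ with $i\in S$ to an interval of length $h$. By (3), this event has probability at most $(\phi h)^{|S|}$.

Suppose that more than $n_0$ indices are cheap. Starting from $S=\emptyset$, repeatedly add a new cheap index $i$ with $W(\{i\},S)\le h$. By (4), each step increases $u(S)$ by at most $2h$. The lemma's conclusion therefore holds if $\ell$ steps can be made.

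Otherwise, there is a set $S$ of fewer than $\ell$ cheap indices for which $k_0\ell$ further cheap indices satisfy $W(\{i\},S)>h$. For a given $S$, at most $\ell\eta/h$ indices satisfy this inequality. The probability of this outcome is thus at most
$$\sum_{k<\ell}\frac{(m\phi h)^k}{k!}\cdot\frac{(\ell\eta\phi)^{k_0\ell}}{(k_0\ell)!}\le(eC_2)^\ell\Big(\frac e{k_0}\Big)^{k_0\ell}\le2^{-\ell}.$$
Together with Step 1, this proves the lemma. ∎

## Appendix D: Proof of Theorem 4

By [15], there is $\epsilon_0>0$ for which the following problem is NP-hard: given a 3-regular graph $(V,E)$ with $N$ vertices and a number $k$, distinguish a maximum cut of at least $k$ from one below $k-\epsilon_0N$.

*Step 1: a double-well function.* Fix a rational $w\in(\sqrt{2\pi},\kappa_0\sqrt{2\pi})$, and let $Q$ be the standard normal quantile function. On $[-\frac12,\frac12]$, define the even functions
$$\psi(y):=\int_{1/2-y}^1Q(s)\,ds,\qquad g(y):=\psi(y)+\frac w2y^2 .$$
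The derivative $g'(y)=wy-Q(\frac12+y)$ vanishes at $0$, where its slope is $w-\sqrt{2\pi}>0$. It is strictly concave on $(0,\frac12)$ and tends to $-\infty$ at $\frac12$. Thus $g$ attains its maximum $g_*$ at exactly two points $\pm y_*$, with $0<y_*<\frac12$.

Put $\xi:=\epsilon_0y_*^2$ and $\rho(y):=\big||y|-y_*\big|$. On the set where $\frac32\rho\ge\xi$, the function $g$ is bounded away from $g_*$. We can therefore fix a rational $\gamma>0$ such that $w+3\gamma<\kappa_0\sqrt{2\pi}$ and
$$g(y)+\tfrac32\gamma\rho(y)\le g_*+\gamma\xi\qquad\text{for all }y.\tag{20}$$

*Step 2: the instance.* Each vertex $v$ is given two groups, $v$ and $v'$, of $n$ rooms each, with $n$ even. Thus $m=2nN$. Define a symmetric matrix $\omega$ by setting $\omega_{ij}=w/n$ between the groups $v$ and $v'$, and $\omega_{ij}=\gamma/n$ between the groups $u$ and $v$ for each $uv\in E$. All other entries are zero.

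For an integer $b$ and $\varepsilon:=2/b^2$, take
$$T=1,\quad b_i=b,\quad a_{ij}=\varepsilon\omega_{ij}\ \ (i\ne j),\quad a_{ii}=\varepsilon,\quad\theta_i=\frac b{2\varepsilon},\quad\bar{\mathbf x}=x^{\rm ref}=0,\quad\sigma_0=\frac1b .$$
Then $\|A\|_2=O(\varepsilon)$, and for large $b$,
$$\kappa_{\rm ref}=\frac{w+3\gamma}{\sqrt{2\pi}}\,e^{O(\varepsilon)}\le\kappa_0 .$$
Here and below, implied constants depend only on $\kappa_0$.

Let $z:=\alpha-\frac12\mathbf 1$. Then $x^\alpha(t)=b^{-1}e^{At}\zeta-b\,G(t)z$. In operator norm, $G(1)^2=I+O(\varepsilon)$ and $\int_0^1G(t)^2dt=I/3+A/4+O(\varepsilon^2)$. Since $z_i^2=\frac14$, diagonal terms do not depend on $\alpha$. We obtain, uniformly in $\alpha$,
$$J(\alpha)=J_0(\zeta)+\zeta^\top z-\tfrac12z^\top\omega z+O\big(\varepsilon(m+\|\zeta\|_2^2)\big),\tag{21}$$
where $J_0$ does not depend on $\alpha$.

*Step 3: group averages.* Let $y_p$ be the average of $z$ over group $p$. For given $y_p$, the sum $\sum_{i\in p}\zeta_iz_i$ is maximized by switching on the rooms with the largest $\zeta_i$. This maximum is within $ne_p$ of $n\psi(y_p)$, where $e_p$ is the $L^1$ distance between $Q$ and the empirical quantile function of the group. That distance equals the $L^1$ distance between the two distribution functions, so $\mathbb Ee_p=O(n^{-1/2})$.

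By Markov's inequality, with probability at least $3/4$ we have $\sum_pe_p=O(Nn^{-1/2})$ and $\|\zeta\|_2^2=O(m)$. On this event, (21) shows that the best payoff with given averages $y$ equals
$$J_0(\zeta)+n\Phi(y)+O\big((n^{-1/2}+\varepsilon)\,m\big),\tag{22}$$
where
$$\Phi(y):=\sum_{v\in V}\Big[g(y_v)+g(y_{v'})-\frac w2(y_v+y_{v'})^2\Big]-\gamma\sum_{uv\in E}y_uy_v .$$

*Step 4: recovering a cut.* For $s\in\{\pm1\}^V$, let
$$\mathcal B(s):=2Ng_*+\gamma y_*^2\big(2\,\mathrm{cut}(s)-|E|\big).$$
Given $y$, let $s_v$ be the sign of $y_v$, with either sign allowed at zero. Then $|y_uy_v-s_us_vy_*^2|\le(\rho(y_u)+\rho(y_v))/2$. By (20) and 3-regularity,
$$\Phi(y)\le\mathcal B(s)+\gamma\xi N.\tag{23}$$

Conversely, let $s^*$ be a maximum cut. Take $y_v=-y_{v'}=s^*_v\tilde y$, where $\tilde y$ is the multiple of $1/n$ nearest to $y_*$. These averages are attained by vectors with exactly $m/2$ ones, and $\Phi(y)\ge\mathcal B(s^*)-O(N/n)$.

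Now let $\alpha$ satisfy (17), and let $s$ be the signs of its group averages. By (22) and (23),
$$2\gamma y_*^2\big(\mathrm{cut}(s^*)-\mathrm{cut}(s)\big)\le\gamma\xi N+O\big((n^{-1/2}+\varepsilon+\epsilon)N\big).$$
Choose the constants $n$ and $b$ so large, and $\epsilon$ so small, that the last term is at most $\gamma\xi N$. Then $\mathrm{cut}(s)\ge\mathrm{cut}(s^*)-\epsilon_0N$. These choices depend only on $\kappa_0$, so the degrees, the coefficients and $\Gamma$ are bounded as claimed.

The reduction samples $\zeta$ to the precision that the algorithm reads, runs the algorithm, and accepts if $\mathrm{cut}(s)\ge k-\epsilon_0N$. It never accepts a negative instance. It accepts a positive instance with probability at least $1/4$, up to a negligible sampling error. Hence NP = RP. ∎
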